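# Scoring arms separately is not enough for distribution oblivious best arm identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed budget algorithms for heavy-tailed bandits usually reduce the samples of each arm to a score, such as a truncated estimate of the mean and the Conditional Value at Risk (CVaR), and discard the arm with the worst score. We ask whether a distribution oblivious algorithm loses anything by this reduction, and show that the loss can be unbounded. There are two families of $K$-armed instances, each solved by a simple score with exponentially small error, on whose union every score-based algorithm has worst-case error at least $1/(eK)$ at every budget. Under a moment bound, we show that every score is dominated, up to constants, by truncation at a single level. No better estimator can therefore remove the bias–variance tradeoff of truncation.

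Comparing arms two at a time does remove it. We give an oblivious algorithm that selects a truncation level for each pair of arms from the data. It solves both families and allows infinite means. At high confidence, it attains the minimax rates of algorithms that know both a moment bound and a bound on the Wasserstein distance between the arms. Its preferences are cyclic, and we prove that this is necessary.

## 1 Introduction

In fixed budget best arm identification, a learner spends $T$ pulls on $K$ arms with unknown loss distributions and then names the arm it believes to be best. Kagrecha, Nair and Jagannathan (2019) studied this problem for heavy-tailed losses and an objective that combines the mean with the CVaR. They required their algorithms to be *distribution oblivious*: no bound on supports, moments or gaps may be used.

Their algorithms truncate the $n$ samples of each arm at a level $n^q$, estimate the objective, and reject the arm with the worst estimate. They point out that a low level causes bias and a high level causes noise. Their last experiment shows that the harm comes from the *difference* between the biases of two arms. When the arms have similar tails, the biases cancel and a low level is best. When the arms differ mainly in their tails, a high level is needed. The right level is thus a property of a pair of arms, while an estimator sees only one arm.

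In this paper, we ask whether anything is lost by scoring each arm separately. We allow the score to be any function of the arm's own samples. Only the order of the scores matters, so a score need not estimate anything, and lower bounds for estimation do not settle the question. Our answer has three parts.

1. **Scores can lose an unbounded factor in budget** (Theorem 4). On a natural set of instances, pairwise comparisons reach error $\delta$ with $O(\log(K/\delta))$ pulls per arm. No score-based algorithm brings the worst-case error below $1/(eK)$ with any budget.
2. **Truncation is essentially the best that a score can do** (Theorem 6). Bound the $p$th moment, for some $0<p<2$, and classify instances by the Wasserstein distance between the arms. For every score, there is one truncation level that does as well on all these classes, up to constants.
3. **Pairwise comparisons have no such tradeoff** (Theorems 3 and 5). One oblivious algorithm is minimax optimal on all these classes at once, up to constants.

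The first two results come from one argument. An algorithm that beats the tradeoff must confidently prefer each law in some cycle to the next, and independent scores cannot do this.

After reviewing earlier work and fixing notation, we construct the pairwise comparison in Section 2. Section 3 presents the algorithms and the main results, Section 4 illustrates the rates, and Section 5 concludes. The proofs are in the appendices.

**Related Literature**

Heavy-tailed bandits with known moment bounds were studied by Bubeck et al. (2013) and, for the CVaR, by Prashanth et al. (2020). Kagrecha et al. (2022) continued the oblivious line of work. They analysed further estimators and ruled out exponential error decay for algorithms that are consistent on all instances. Medians of means and trimmed means need no moment bound once the confidence level is fixed (Devroye et al., 2016; Lugosi and Mendelson, 2021). Each of these estimators, used inside successive rejects, gives a score-based algorithm. For adaptation to unknown moments in regret minimization, see Genalti and Metelli (2026) and Do and Nguyen (2026).

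The closest work is Zhong (2026). It considers CVaR selection when the losses have a bounded $p$th moment, $1<p<2$, and their differences are bounded in $L^r$, $r\ge2$. It finds the minimax rate from independent samples, using a truncation level tuned to known parameters. The bias cancellation in (2) below, the exponent in (5), and lower bounds obtained by moving a rare component all appear there. We attain that exponent without knowing any parameter, and we also cover infinite means, $r<2$ and shrinking distances. We further show that no selector of the kind used there can adapt in this way. Athey et al. (2023) exploit similar tails in experiments through parametric models of the treatment effect.

Several of our tools are classical. Integrating a confidence band goes back to Anderson (1969); see Thomas and Learned-Miller (2019) for the CVaR, and Dümbgen and Wellner (2023) for bands that narrow in the tails. Our choice of level is in the spirit of Lepski (1990), and the resulting rule resembles the lexicographic semiorders of Tversky (1969). Selection through pairwise tests appears in Birgé (2006). Lumley and Gillen (2016) show that transitive two-sample tests essentially compare real-valued summaries; our results quantify what such a restriction costs. Lemma 3 is a $K$-armed form of the $3/4$ bound for cycles of independent random variables (Usiskin, 1964). Unavoidable bias–variance tradeoffs for *estimators* are studied by Low (1995) and Derumigny and Schmidt-Hieber (2023).

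**Preliminaries**

Fix $\alpha\in(0,1)$ and let $\beta=1-\alpha$. The CVaR of an integrable loss $X$ is $c_\alpha(X)=\min_z\{z+\mathbb E[X-z]^+/\beta\}$. The objective to be minimized is
$$\rho(X)=\xi_1\mathbb E[X]+\xi_2c_\alpha(X),$$
where $\xi_1,\xi_2\ge0$ are normalized so that $\xi_1+\xi_2=1$.

Write $S_X(x)=\mathbb P(X>x)$ and $h(u)=\xi_1u+\xi_2\min(u/\beta,1)$. The function $h$ is nondecreasing, maps $[0,1]$ onto $[0,1]$, and has Lipschitz constant $w=\xi_1+\xi_2/\beta\in[1,1/\beta]$. For an interval $I$, define
$$D_I(X,Y)=\int_I\big(h(S_Y(x))-h(S_X(x))\big)\,dx.\tag{1}$$
For compact $I$, this is the objective of $Y$ minus that of $X$ after both are projected onto $I$.

The *gap* is $D(X,Y)=D_{\mathbb R}(X,Y)$, defined whenever the integral converges absolutely. It equals $\rho(Y)-\rho(X)$ for integrable losses, but it can exist without integrability. For example, $D(X,X+s)=s$ for every $X$.

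Under any coupling, $|S_X(x)-S_Y(x)|$ is at most the probability that $x$ lies between $X$ and $Y$. If $\mathbb E|X-Y|<\infty$, integrating this bound gives
$$|D|\le w\,\mathbb E|X-Y|,\qquad |D-D_I|\le w\,\mathbb E\big[|X-Y|\,\mathbf 1\{X\notin I\text{ or }Y\notin I\}\big].\tag{2}$$

Throughout, $\kappa=\min(\alpha,\beta)/4\le 1/8$.

## 2 Concentration at All Truncation Levels

Suppose that we have $n$ i.i.d. samples of each of $X$ and $Y$. Fix $\lambda\ge1$ and let $\tau=\lambda/n$. Define
$$\sigma_X(x)=\sqrt{\min(S_X(x),1-S_X(x))},\qquad \Lambda_I=\int_I(\sigma_X+\sigma_Y)\,dx.$$
A hat denotes the same quantity computed from the empirical distributions. Thus $\hat D_I$ is the difference of two plug-in estimates based on projected samples. This is the projection that Kagrecha et al. (2019) use for the CVaR, and we apply it to the mean as well. We attach to $\hat D_I$ the observable radius
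$$\mathrm{rad}_I=w\big(8\sqrt\tau\,\hat\Lambda_I+48\,\tau|I|\big).$$

**Theorem 1.** *For arbitrary laws of $X$ and $Y$, with probability at least $1-8\lceil\log_22n\rceil e^{-\lambda}$, every compact interval $I$ satisfies*
$$|\hat D_I-D_I|\le\mathrm{rad}_I\le w\big(8\sqrt\tau\,\Lambda_I+80\,\tau|I|\big).$$

Since the bound holds for all intervals together, the truncation may be chosen from the data. We use this freedom as follows.

**The duel.** Let $\hat x$ be the lower median of the $2n$ pooled samples, and let $I(b)=[\hat x-b,\hat x+b]$. With $\sup\emptyset=0$, put
$$b_X=\sup\{b>0:\hat D_{I(b)}(X,Y)>\mathrm{rad}_{I(b)}\},\qquad b_Y=\sup\{b>0:\hat D_{I(b)}(X,Y)<-\mathrm{rad}_{I(b)}\}.$$
We say that $X$ *beats* $Y$ if $b_X>b_Y$, and that $Y$ beats $X$ if $b_Y>b_X$.

In words, the duel is decided at the widest truncation for which the data give a significant answer. Both $\hat D_{I(b)}$ and $\mathrm{rad}_{I(b)}$ are piecewise linear in $b$, so a duel takes $O(n\log n)$ time. Its outcome does not depend on the unit or the origin of the losses.

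For a compact interval $I$, let $I^+$ be the concentric interval of three times the length. Let $\gamma_I$ be the infimum of $D_{I'}(X,Y)$ over compact intervals $I'\supseteq I$. Call $I$ *decisive* if $\gamma_I>0$ and each of $X,Y$ lies in $I$ with probability at least $3/4$. Define
$$N(X,Y)=\inf_{I\text{ decisive}}\ \max\left\{\Big(\frac{w\Lambda_{I^+}}{\gamma_I}\Big)^2,\ \frac{w|I|}{\gamma_I}\right\}.\tag{3}$$

**Theorem 2.** *If $n>2^{10}\lambda N(X,Y)$, then $X$ beats $Y$ with probability at least $1-8\lceil\log_22n\rceil e^{-\lambda}$.*

Thus the duel performs as if it knew the best decisive interval for the pair. The tails beyond $I^+$ enter only through $\gamma_I$, which depends on how they differ and not on how heavy they are. In particular, $N(X,Y)$ is finite whenever the gap exists and is positive.

## 3 Score-based and pairwise algorithms for MAB

Arm $i\in\{1,\dots,K\}$ produces i.i.d. losses distributed as $X(i)$, independently of the other arms. We assume that there is a best arm $i^*$, meaning that $D(X(i^*),X(i))>0$ for all $i\ne i^*$. The smallest of these gaps is $\Delta[2]$. An algorithm makes at most $T$ pulls, and $p_e$ is the probability that it fails to recommend $i^*$. We regard the samples of each arm as drawn in advance and revealed in order.

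### 3.1 Algorithms

The generalized successive rejects scheme of Kagrecha et al. (2019) uses integers $n_1\le\dots\le n_{K-1}$. In phase $k$, it brings every surviving arm to $n_k$ pulls and then rejects one arm. *Uniform exploration* takes $n_k=\lfloor T/K\rfloor$. *Successive rejects* (Audibert et al., 2010) takes
$$n_k=\left\lceil\frac{T-K}{\overline{\log}(K)\,(K+1-k)}\right\rceil,\qquad\overline{\log}(K)=\frac12+\sum_{i=2}^K\frac1i.$$

**Score-based algorithms.** A *score* is a measurable real function of an arm's first $n\le T/K$ samples and of a random seed private to that arm. An algorithm is *score-based* if, for some score, it never recommends the arm whose score is highest. Ties are broken uniformly at random.

The score may depend on $K$, $T$, the objective and the target error probability. Nothing else about the algorithm is restricted. Since $n_1\le T/K$, the definition covers generalized successive rejects with any schedule and any per-arm estimator, including estimators that tune themselves to the arm's own data.

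**The duel algorithm.** Our algorithm takes a schedule and a target error probability $\delta\in(0,1)$.

> **Algorithm 1: Generalized successive rejects with duels**
>
> Set $A_1=\{1,\dots,K\}$ and $\lambda=\log\big(4K^2\lceil\log_22T\rceil/\delta\big)$.
>
> For $k=1,\dots,K-1$:
> 1. Pull each arm of $A_k$ until it has $n_k$ samples.
> 2. Hold a duel between every two arms of $A_k$.
> 3. Obtain $A_{k+1}$ by removing an arm with the fewest wins.
>
> Recommend the arm in $A_K$.

### 3.2 Performance evaluation

Let $N[2]\ge\dots\ge N[K]$ be the values $N(X(i^*),X(i))$, $i\neq i^*$, in decreasing order.

**Theorem 3.** *Algorithm 1 has $p_e\le\delta$ in each of the following cases:*

*(a) under uniform exploration, if $\lfloor T/K\rfloor>2^{10}\lambda N[2]$;*

*(b) under successive rejects, if $T>K+2^{11}\lambda\,\overline{\log}(K)\max_{j\ge2}jN[j]$.*

Taking $\delta=\exp(-T^{1-q})$ with $q\in(0,1)$ gives $p_e\le\exp(-T^{1-q})$ for all large $T$, on every instance. This is the form of the guarantee in Kagrecha et al. (2019), but it requires neither continuity nor any moment.

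To compare the two kinds of algorithm, consider two families of instances.

- **Family $\mathcal A$ (a clear shift).** The best arm puts mass at least $1-\kappa$ on some interval of length $1/2$. Every other arm has the same law shifted up by $1$.
- **Family $\mathcal B$ (a gap comparable to the losses).** All arms have finite second moments, and $\Delta[2]\ge\frac{\sqrt\kappa}{3}\max_i\big(\mathbb E[X(i)^2]\big)^{1/2}$.

**Theorem 4.** *There is a constant $C$, depending only on $\alpha$, for which the following hold.*

*(a) If $T\ge CK\log(K/\delta)$, one score-based algorithm has $p_e\le\delta$ throughout $\mathcal A$, and another has $p_e\le\delta$ throughout $\mathcal B$.*

*(b) If $T\ge CK\lambda$, Algorithm 1 with uniform exploration has $p_e\le\delta$ throughout $\mathcal A\cup\mathcal B$.*

*(c) For every $T$, every score-based algorithm has $\sup_{\mathcal A\cup\mathcal B}p_e\ge1/(eK)$.*

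*(d) Let $K=2$, and let any algorithm have $p_e\le\delta$ throughout $\mathcal A\cup\mathcal B$. For each $\delta'>\delta$, there are laws $\mu_0,\dots,\mu_L,\mu_{L+1}=\mu_0$ such that, on every pair $(\mu_j,\mu_{j+1})$, the algorithm recommends the first arm with probability at least $1-\delta'$.*

First, parts (a) and (c) show that the failure is caused by obliviousness. A score suffices if we are told which family we face. Part (c) does not contradict consistency on each fixed instance, because the bad instance depends on $T$.

Second, the mechanism is simple. Take a law that consists of a point mass and a rare, widely spread component. A score that solves $\mathcal A$ must rise when this law is shifted up by one. It cannot notice a simultaneous downward move of the rare component that is small relative to that component's spread. Repeating the two moves raises the score at every step. Eventually the true objective has fallen so far that the two end laws form an instance of $\mathcal B$, which the score orders wrongly.

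Finally, part (d) shows that cyclic preferences are not a peculiarity of the duel. Every successful algorithm has them, however it samples.

### 3.3 The non-oblivious setting

We now measure both kinds of algorithm against algorithms with prior information. Let $p\in(0,2)$, $r\in[\max(1,p),\infty]$ and $W\in(0,2]$. Let $\mathcal M(p,r,W)$ be the set of instances such that

- $\mathbb E|X(i)|^p\le1$ for every $i$, and
- every arm can be coupled with the best arm so that $\|X(i)-X(i^*)\|_r\le W$.

The second condition bounds a Wasserstein distance between laws; the observations remain independent. For $r=p>1$ and $W=2$ it holds automatically, and we recover the moment class of Kagrecha et al. (2019). The moment bound $1$ is only a choice of unit, which Algorithm 1 does not use.

Fix $p$, $T$ and $\delta$. The *resolution* of an algorithm is the largest gap at which it can still fail:
$$R(r,W)=\sup\{\Delta[2]:\text{the instance is in }\mathcal M(p,r,W)\text{ and }p_e>\delta\}.$$
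In this subsection we assume that
$$\delta\le\min\{(6K)^{-4},\,1/\log_24T\},\qquad m:=\frac{T}{K\log(1/\delta)}\ge1.$$
The positive constants $c$ and $C$ depend only on $p$ and $\alpha$. For a level $b\in[1,m^{1/p}]$, define a noise term, a bias term, and their combination:
$$g(b)=\frac{b^{1-p/2}}{\sqrt m},\qquad a(b)=Wb^{-p(1-1/r)},\qquad\Phi_b(r,W)=\min\{W,\ g(b)+a(b)\}.\tag{4}$$
Optimizing the level gives (see Appendix D)
$$\Phi^*(r,W):=\min_b\Phi_b(r,W)\asymp\min\{W,\ W^{1-2\zeta}m^{-\zeta}\},\qquad\zeta=\frac{p(1-1/r)}{2+p-2p/r}.\tag{5}$$

**Theorem 5.** *(a) Every algorithm, even one that knows $(p,r,W)$, has $R(r,W)\ge c\,\Phi^*(r,W)$.*

*(b) Algorithm 1 with uniform exploration has $R(r,W)\le C\,\Phi^*(r,W)$ for all $(p,r,W)$ simultaneously.*

For scores, a single level must serve all the classes.

**Theorem 6.** *(a) Let $b\in[1,m^{1/p}]$. Uniform exploration, with the plug-in objective of the samples projected onto $[-b,b]$ as the score, has $R(r,W)\le C\,\Phi_b(r,W)$ for all $(r,W)$.*

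*(b) For every score-based algorithm, even one that knows $p$ and the moment bound, there is a single $b\in[1,m^{1/p}]$ such that*
$$R(r,W)\ge c\,\Phi_b(r,W)\qquad\text{for all }(r,W).$$

Thus, up to constants, projection at a fixed level traces the entire frontier of what scores can achieve on these classes.

For example, let $p>1$. Suppose that a score is minimax optimal under the moment assumption alone, so that $R(p,2)=O(m^{-(p-1)/p})$. Since $\Phi_b(p,2)\ge2b^{1-p}$, its level $b$ has order $m^{1/p}$. Theorem 6(b) then gives
$$R(r,W)\gtrsim\min\{W,\ m^{-(p-1)/p}\}\qquad\text{for all }(r,W).$$
Such a score gains nothing from the arms being close, beyond the trivial bound $\Delta[2]\le wW$. Algorithm 1 has the same worst-case resolution and is also optimal on every smaller class.

## 4 Numerical Illustration

We evaluate (4) and (5) at $p=4/3$; no simulation is involved. Each entry is the exponent $k$ for which resolution $\Delta$ corresponds to $m\asymp\Delta^{-k}$. In the last column, $A$ is a large constant.

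| | Moment bound only ($r=p$, $W=2$) | Bounded differences ($r=\infty$, $W=1$) | Near shifts ($r=\infty$, $W=A\Delta$) |
|---|---|---|---|
| Level $b=m^{3/4}$ | $4$ | $4$ | $4$ |
| Level $b=m^{3/10}$ | $10$ | $5/2$ | $5/2$ |
| Level $b=m^{1/10}$ | $30$ | $15/2$ | $15/7$ |
| Optimum with the class known | $4$ | $5/2$ | $2$ |
| Algorithm 1 | $4$ | $5/2$ | $2$ |

In general, the level $b=m^q$ gives the exponent $1/(q(p-1))$ in the first column. The same exponent appears in the budget threshold $n^*$ of Kagrecha et al. (2019). By Theorem 6, it is the price that any score pays for matching this level's sensitivity to near shifts.

## 5 Concluding Remarks

On the classes studied here, ranking arms by separate estimates is optimal when the class is known and can be far from optimal when it is not. Among scores, projection at a fixed level cannot be improved beyond constants. To do better, an algorithm must look at the arms jointly.

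Some questions remain. We have not optimized the constants or tested the duel in practice. The condition $\delta\le1/\log_24T$ absorbs a $\log\log T$ term, and we do not know whether that term is needed. Our optimality results concern the smallest gap, and we have no matching lower bound for the dependence on all gaps in Theorem 3(b). It would also be interesting to know whether index policies suffer a similar loss in oblivious regret minimization.

## A Uniform Concentration (Proof of Theorem 1)

Call a sample of size $n$ *typical* if $|\hat S(x)-S(x)|\le4\sigma(x)\sqrt\tau+4\tau$ for all $x$. We include a proof of the following standard type of bound.

**Lemma 1.** *A sample is typical with probability at least $1-4\lceil\log_22n\rceil e^{-\lambda}$.*

*Proof.* By the quantile transform, it suffices to treat the empirical distribution function $G_n$ of uniform variables $U_1,\dots,U_n$. Each process $\mathbf 1\{U_i>u\}/(1-u)$ is a martingale in $u$, and hence so is $(G_n(u)-u)/(1-u)$. Apply Doob's inequality to its exponential, with Bernstein's bound on the moment generating function at a time $t\le1/2$. This gives
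$$\mathbb P\Big(\sup_{u\le t}|G_n(u)-u|>2y\Big)\le2\exp\Big(-\frac{ny^2}{2t+2y/3}\Big).$$
For $y=\sqrt{2t\tau}+\tau$, the right side is at most $2e^{-\lambda}$.

Take a union bound over $t=2^{-j}$, $1\le j\le\lceil\log_22n\rceil$. For $u\le1/2$, the smallest such $t\ge u$ satisfies $t\le\max(2u,\tau/2)$, because $\lambda\ge1$. Therefore $|G_n(u)-u|\le4\sqrt{u\tau}+4\tau$. The range $u\ge1/2$ follows by reflection and passage to left limits. ∎

We show that the conclusion of Theorem 1 holds whenever both samples are typical. Fix $x$ and one of the samples, and let $d=|\hat S(x)-S(x)|$. Then $|\hat\sigma^2-\sigma^2|\le d$, which gives $\hat\sigma\le\sigma+2\sqrt\tau$ and $\sigma\le\hat\sigma+\sqrt d$. The second inequality implies
$$d\le4\hat\sigma\sqrt\tau+4\sqrt{d\tau}+4\tau\le4\hat\sigma\sqrt\tau+d/2+12\tau.$$
Together with the first, this yields
$$d\le8\hat\sigma\sqrt\tau+24\tau\le8\sigma\sqrt\tau+40\tau.$$
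Add these bounds for the two samples, integrate over $I$, and use that $h$ is $w$-Lipschitz. ∎

## B Error Bounds for Duels (Proof of Theorem 2 and Theorem 3)

### B.1 Proof of Theorem 2

We show that $X$ beats $Y$ whenever both samples are typical. By (3), there is a decisive $I$ with
$$w\sqrt\tau\,\Lambda_{I^+}\le\gamma_I/32,\qquad w\tau|I|\le\gamma_I/1024.$$

Since $\gamma_I\le D_I\le|I|$ and $w\ge1$, we have $\tau\le2^{-10}$. Both empirical distribution functions are therefore uniformly within $1/10$ of the true ones. Fewer than half of the pooled samples lie to the left of $I$, and fewer than half lie to its right. Hence $\hat x\in I$.

Let $b_0=|I|>0$, so that $I\subseteq I(b_0)\subseteq I^+$. By Appendix A,
$$\mathrm{rad}_{I(b_0)}\le w\big(8\sqrt\tau\,\Lambda_{I^+}+240\tau|I|\big)\le\Big(\frac14+\frac{240}{1024}\Big)\gamma_I<\frac{\gamma_I}2.$$
Thus $\hat D_{I(b_0)}\ge\gamma_I-\mathrm{rad}_{I(b_0)}>\mathrm{rad}_{I(b_0)}$, and continuity in $b$ gives $b_X>b_0$.

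For every $b\ge b_0$, we have $I(b)\supseteq I$. Hence $\hat D_{I(b)}\ge\gamma_I-\mathrm{rad}_{I(b)}>-\mathrm{rad}_{I(b)}$, and so $b_Y\le b_0$. ∎

### B.2 Proof of Theorem 3

By Lemma 1 and the choice of $\lambda$, with probability at least $1-\delta$ the first $n_k$ samples of arm $i$ are typical for all $i$ and $k$. We work on this event.

In case (a), the best arm wins all its duels, so it is never rejected.

In case (b), suppose that the best arm is one of $v=K+1-k$ survivors, and let $j=\lfloor v/2\rfloor+1$. Since $v<2j$, the assumption gives $n_k>2^{10}\lambda N[j]$. The best arm therefore beats all but at most $j-2$ of the other survivors. It has at least $v-1-(j-2)=\lceil v/2\rceil$ wins. The average number of wins is at most $(v-1)/2$, so the best arm is not rejected. ∎

## C Cycles (Proof of Theorem 4)

### C.1 Three lemmas

Fix $\varepsilon\in(0,\kappa]$ and $b>0$. Let $J\sim\mathrm{Bernoulli}(\varepsilon)$ and $Z\sim\mathcal N(0,1)$ be independent. For $u\in[0,1]$ and $t\in\mathbb R$, let $\nu_{u,t}$ be the law of
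$$t+Jb(Z+u).$$

**Lemma 2.** *Let $u,u'\in[0,1]$.*

*(i) If $u'\ge u$, then $D(\nu_{u,t},\nu_{u',t'})\ge\varepsilon b(u'-u)/2+t'-t$.*

*(ii) The laws $\nu_{u,t}$ and $\nu_{u',t'}$ have a coupling at $L^r$ distance at most $\varepsilon^{1/r}b|u-u'|+|t-t'|$.*

*(iii) $\mathrm{KL}(\nu_{u',t},\nu_{u,t})=\varepsilon(u-u')^2/2$ and $\chi^2(\nu_{u',t},\nu_{u,t})\le2\varepsilon(u-u')^2$.*

*(iv) If $0<p<2$, $\varepsilon=\kappa b^{-p}$ and $|t|\le4^{-1/p}$, then $\nu_{u,t}$ has $p$th absolute moment at most $1$.*

*Proof.* (i) Since $\varepsilon<\min(\alpha,\beta)$, the $\alpha$-quantile of $\nu_{u,t}$ is $t$. Hence
$$\rho(\nu_{u,t})=t+\varepsilon b\big(\xi_1u+\xi_2\,\mathbb E[Z+u]^+/\beta\big).$$
The derivative in $u$ is $\varepsilon b\,(\xi_1+\xi_2\mathbb P(Z>-u)/\beta)\ge\varepsilon b/2$.

(ii) Use the same $(J,Z)$ for both laws.

(iii) The two laws have the same atom, so each divergence is $\varepsilon$ times its Gaussian value. In particular, $\chi^2=\varepsilon(e^{(u-u')^2}-1)\le 2\varepsilon(u-u')^2$.

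(iv) The moment is at most $2|t|^p+2\varepsilon b^p(1+u^2)^{p/2}\le1/2+4\kappa\le1$. ∎

For a score on $n$ samples, let $\varphi(\nu,\nu')$ be the probability that arm 1 has the highest score, after tie-breaking, when it has law $\nu$ and all other arms have law $\nu'$. If $D(\nu,\nu')>0$, an algorithm based on this score has $p_e\ge\varphi(\nu,\nu')$ on the instance $(\nu,\nu',\dots,\nu')$.

**Lemma 3.** *For any score and any laws $\mu_0,\dots,\mu_L,\mu_{L+1}=\mu_0$, some $j$ has $\varphi(\mu_j,\mu_{j+1})\ge1/(eK)$.*

*Proof.* Implement tie-breaking by pairing each score with an independent uniform variable and ordering the pairs lexicographically. For each law $\nu$, there is a threshold $z(\nu)\in\mathbb R\times[0,1]$ that the pair exceeds with probability exactly $1/K$. To find it, take a $(1-1/K)$-quantile of the score and adjust the second coordinate.

The thresholds cannot increase strictly around a cycle, so $z(\mu_j)\ge z(\mu_{j+1})$ for some $j$. For this $j$, arm 1 is highest whenever it exceeds its threshold and no other arm exceeds its own. This event has probability $\frac1K(1-\frac1K)^{K-1}\ge\frac1{eK}$. ∎

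**Lemma 4.** *Let $\theta\in(0,1]$, $s>0$ and an integer $L\ge1$ be given. Put $u_j=\theta(1-j/L)$ and $\mu_j=\nu_{u_j,js}$ for $0\le j\le L$. Suppose that*
$$\varphi\big(\nu_{u_{j+1},js},\ \nu_{u_{j+1},(j+1)s}\big)\le\delta\qquad\text{for }0\le j<L.$$
*Then, for $0\le j<L$,*
$$\varphi(\mu_j,\mu_{j+1})\le\delta+\sqrt{\delta\big(e^{2n\varepsilon\theta^2/L^2}-1\big)}.\tag{6}$$
*Moreover, $D(\mu_L,\mu_0)\ge\varepsilon b\theta/2-Ls$.*

*Proof.* Let the other arms have law $\mu_{j+1}$. Let $\psi\in[0,1]$ be the conditional probability of the event defining $\varphi$, given the $n$ samples of arm 1. Put $P=\nu_{u_{j+1},js}^{\otimes n}$ and $Q=\mu_j^{\otimes n}$.

The hypothesis says that $\mathbb E_P\psi\le\delta$. By Cauchy–Schwarz and $\psi^2\le\psi$,
$$\mathbb E_Q\psi=\mathbb E_P\psi+\mathbb E_P\Big[\psi\Big(\frac{dQ}{dP}-1\Big)\Big]\le\delta+\sqrt{\delta\,\chi^2(Q,P)}.$$
By Lemma 2(iii), $1+\chi^2(Q,P)\le(1+2\varepsilon\theta^2/L^2)^n$, which gives (6). The last claim follows from Lemma 2(i). ∎

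### C.2 Proof of parts (c) and (d)

Suppose that a score-based algorithm has $p_e\le\delta<1/(eK)$ throughout $\mathcal A\cup\mathcal B$. Take $\varepsilon=\kappa$ and $\theta=s=1$. Each $\nu_{u,t}$ has an atom of mass $1-\kappa$, so $(\nu_{u,t},\nu_{u,t+1},\dots,\nu_{u,t+1})\in\mathcal A$. The hypothesis of Lemma 4 therefore holds for every $L$ and $b$.

First choose $L$ so large that the right side of (6) is below $1/(eK)$. This choice does not depend on $b$.

The second moments of $\mu_0$ and $\mu_L$ are $2\kappa b^2$ and $L^2+\kappa b^2$, and $D(\mu_L,\mu_0)\ge\kappa b/2-L$. As $b\to\infty$,
$$\frac{\kappa b/2-L}{\sqrt{2\kappa}\,b}\longrightarrow\frac{\sqrt\kappa}{2\sqrt2}>\frac{\sqrt\kappa}3.$$
For large $b$, the instance $(\mu_L,\mu_0,\dots,\mu_0)$ thus lies in $\mathcal B$, so $\varphi(\mu_L,\mu_0)\le\delta$. Every link of the cycle now has $\varphi<1/(eK)$, contradicting Lemma 3. This proves (c).

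For (d), let $\varphi(\nu,\nu')$ instead be the probability that the algorithm recommends arm 2 on $(\nu,\nu')$. This event depends on arm 1 only through its first $T$ samples, so the proof of Lemma 4 applies with $n=T$. Repeat the construction with $L$ so large that the right side of (6) is at most $\delta'$. ∎

### C.3 Proof of parts (a) and (b)

For (a), use uniform exploration. On $\mathcal A$, take the sample median as the score. By Hoeffding's inequality, each arm's median lies in that arm's interval of length $1/2$, except with exponentially small probability. The best arm's interval lies strictly below the others.

On $\mathcal B$, let $M=\max_i(\mathbb E[X(i)^2])^{1/2}$. For a block of $k$ samples from any arm,
$$\mathbb E|\hat S(x)-S(x)|\le\min(2M^2/x^2,\ k^{-1/2}).$$
By (1), the plug-in objective of the block has mean absolute error $O(wMk^{-1/4})$. This is at most $\Delta[2]/12$ for some $k$ depending only on $\alpha$. Each block estimate is then within $\Delta[2]/3$ of the truth with probability at least $3/4$. Take the median of the block estimates as the score. Hoeffding's inequality and a union bound over the arms prove (a).

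For (b), Theorem 3(a) shows that it suffices to bound $N[2]$ by a constant. Since $\Lambda_{I^+}\le6|I|$, we need only a decisive interval with $|I|/\gamma_I$ bounded.

On $\mathcal A$, let $[x_0,x_0+1/2]$ be the given interval, and take $I=[x_0,x_0+3/2]$. With the coupling $Y=X+1$, inequality (2) gives $\gamma_I\ge1-w\kappa\ge3/4$.

On $\mathcal B$, take $I=[-AM,AM]$ with $A=20w/\sqrt\kappa$. By (2), Cauchy–Schwarz and Markov's inequality,
$$\gamma_I\ge\Delta[2]-2\sqrt2\,wM/A\ge\sqrt\kappa\,M/6.$$
In both cases, $I$ carries mass at least $3/4$ under every arm. ∎

## D Resolution Bounds (Proof of Theorem 5 and Theorem 6)

Write $\ell=\log(1/\delta)$. The function $g$ is increasing and $a$ is nonincreasing. Since $r\ge p$ and $W\le2$,
$$a(m^{1/p})=Wm^{1/r-1}\le2m^{1/p-1}=2g(m^{1/p}).\tag{7}$$

If $W\le2g(1)$, then $W/2\le\Phi^*\le W$ and $\min\{g(1),a(1)\}\ge W/2$. Otherwise, (7) provides a level $b^\circ\in[1,m^{1/p}]$ with $a(b^\circ)=2g(b^\circ)$. In that case, monotonicity gives $g(b^\circ)\le\Phi^*\le3g(b^\circ)$, and solving for $b^\circ$ gives $g(b^\circ)=(W/2)^{1-2\zeta}m^{-\zeta}$. The two cases prove (5), and they also show that
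$$\max_{1\le b\le m^{1/p}}\min\{g(b),a(b)\}\ge\Phi^*/3.\tag{8}$$

### D.1 Proof of Theorem 5(b) and Theorem 6(a)

Let $n=\lfloor T/K\rfloor$, and let $\lambda$ be as in Algorithm 1. The assumptions on $\delta$ give $\lambda\le3\ell$, and hence $\tau\le6/m$. By (2), all gaps in $\mathcal M(p,r,W)$ are at most $wW$. It therefore suffices to prove that $p_e\le\delta$ whenever $\Delta[2]>C(g(b)+a(b))$, for a given $b\in[1,m^{1/p}]$.

Consider the best arm together with any other arm, and let $\Delta$ be their gap. Markov's inequality gives $\sigma(x)\le|x|^{-p/2}$ for both arms, so
$$\Lambda_{[-y,y]}\le\frac{4y^{1-p/2}}{1-p/2}\qquad\text{for all }y>0.\tag{9}$$
By (2) and Hölder's inequality, every interval $I'\supseteq[-b,b]$ satisfies
$$|D_{I'}-\Delta|\le wW(2b^{-p})^{1-1/r}\le2w\,a(b).\tag{10}$$
Also, $b\le m^{1/p}$ implies $b/m\le g(b)$.

For Theorem 6(a), the difference of the two scores is $\hat D_{[-b,b]}$. With probability at least $1-\delta$, all $K$ samples are typical. On this event, Appendix A, (9) and (10) give $|\hat D_{[-b,b]}-\Delta|\le C(g(b)+a(b))$. The best arm then has the strictly lowest score.

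For Theorem 5(b), take $I=[-4^{1/p}b,\,4^{1/p}b]$, which has mass at least $3/4$ under every arm. If $C\ge4w$, then (10) gives $\gamma_I\ge\Delta/2$. By (9), there is $C'=C'(p,\alpha)$ with
$$N\le C'\max\Big\{\frac{b^{2-p}}{\Delta^2},\frac b\Delta\Big\}\le C'm\max\Big\{\frac{g(b)^2}{\Delta^2},\frac{g(b)}\Delta\Big\}\le\frac{C'm}C.$$
Since $n/\lambda\ge m/6$, Theorem 3(a) applies when $C$ is large enough. Algorithm 1 does not depend on $b$, so we may minimize over $b$. ∎

### D.2 Proof of Theorem 5(a)

Fix $b\in[1,m^{1/p}]$, and use the laws of Appendix C with
$$\varepsilon=\kappa b^{-p},\qquad\theta=\min\Big\{\frac W2b^{p/r-1},\ \frac1{2\sqrt{m\varepsilon}}\Big\}\le1.$$
In the first instance, arm 1 has law $\nu_{\theta/2,0}$ and the other arms have law $\nu_{\theta,0}$. Some arm $i\ne1$ receives at most $T/(K-1)\le2m\ell$ pulls in expectation. The second instance replaces the law of this arm by $\nu_{0,0}$.

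By Lemma 2, both instances belong to $\mathcal M(p,r,W)$. They have different best arms, and both have $\Delta[2]\ge\varepsilon b\theta/4$.

We use two standard facts (Lattimore and Szepesvári, 2020, Lemma 15.1 and Theorem 14.2). The divergence between the laws $P,P'$ of the two histories is the sum of the arms' divergences, weighted by the expected numbers of pulls under $P$. Also, $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $E$.

Here $\mathrm{KL}(P,P')\le m\ell\varepsilon\theta^2\le\ell/4$. The two error probabilities therefore sum to at least $\delta^{1/4}/2>2\delta$, and one of them exceeds $\delta$. Hence
$$R(r,W)\ge\frac{\varepsilon b\theta}4\ge\frac\kappa8\min\{a(b),g(b)\}.\tag{11}$$
Maximizing over $b$ and using (8) completes the proof. ∎

### D.3 Proof of Theorem 6(b)

**Choosing the level.** Write $\nu+s$ for the law $\nu$ shifted up by $s$. Call $s>0$ *detected* if $\varphi(\nu,\nu+s)\le\delta$ whenever both $\nu$ and $\nu+s$ have $p$th absolute moment at most $1$. Large $s$ are detected vacuously. Let $s_*$ be the infimum of the detected values.

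An undetected $s\le W$ yields an instance in $\mathcal M(p,r,W)$ with gap $s$ and $p_e>\delta$. Therefore $R(r,W)\ge\min\{W,s_*\}$.

Put $t_0=4^{-1/p}$ and $c_1=t_0\sqrt\kappa/24$. Let $b$ be the smallest point of $[1,m^{1/p}]$ with $c_1g(b)\ge s_*$, and let $b=m^{1/p}$ if there is no such point. This level does not depend on $(r,W)$.

If $b>1$, then $s_*\ge c_1g(b)$. If $b=1$, we can use (11), where $a(1)=W$. In either case,
$$R(r,W)\ge c\min\{W,g(b)\}\qquad\text{for all }(r,W).\tag{12}$$

**The bias term.** Fix $(r,W)$ and set
$$\varepsilon=\kappa b^{-p},\qquad\theta=\frac W2b^{p/r-1}\le1,\qquad G=\varepsilon b\theta=\frac\kappa2a(b).$$
If $G\le g(b)$, then $g(b)+a(b)\le(1+2/\kappa)g(b)$, and (12) proves the claim. By (7), this covers the case $b=m^{1/p}$.

Suppose now that $G>g(b)$. Then $b<m^{1/p}$, so $s_*\le c_1g(b)$, and some detected $s$ satisfies $s\le2c_1g(b)$. Let $L=\lceil2\theta\sqrt{m\varepsilon}\rceil$. Since $\theta\sqrt{m\varepsilon}\,g(b)=G/\sqrt\kappa$,
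$$Ls\le2c_1\Big(\frac{2G}{\sqrt\kappa}+g(b)\Big)\le\frac{6c_1G}{\sqrt\kappa}=\frac{t_0G}4.\tag{13}$$
Because $G\le\kappa W/2\le1$, we have $Ls\le t_0$. By Lemma 2(iv), all the laws in Lemma 4 satisfy the moment bound. Since $s$ is detected, the hypothesis of that lemma holds.

The score uses $n\le T/K=m\ell$ samples, so $2n\varepsilon\theta^2/L^2\le\ell/2$. By (6), for all $j<L$,
$$\varphi(\mu_j,\mu_{j+1})\le2\delta^{1/4}\le\frac1{3K}<\frac1{eK}.$$
Lemma 3 now forces $\varphi(\mu_L,\mu_0)\ge1/(eK)>\delta$.

It remains to examine the instance $(\mu_L,\mu_0,\dots,\mu_0)$. By Lemma 4 and (13), its first arm is best, with gap at least $G/2-Ls\ge G/4$. By Lemma 2(ii), its two laws can be coupled within $L^r$ distance
$$\varepsilon^{1/r}b\theta+Ls\le W/2+G/4\le W.$$
The instance therefore lies in $\mathcal M(p,r,W)$ and has $p_e>\delta$, so $R(r,W)\ge G/4$. Since $g(b)+a(b)\le(1+2/\kappa)G$, the theorem follows. ∎

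**Remark.** Theorem 6(b) also holds when the scores share a random seed, provided that $\delta\le(18K\sqrt T)^{-4}$. Applying Lemma 3 for each value of the seed shows that $\varphi$ sums to at least $1/(eK)$ around any cycle, and Lemma 4 is unchanged. The cycle above has at most $3\sqrt T$ links. If its last link had $\varphi\le\delta$, the sum would be at most $6\sqrt T\,\delta^{1/4}\le1/(3K)$, a contradiction.
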